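# SUPPORT CLOSURE AND TIGHT MEASUREMENT BOUNDS FOR COMPRESSED SENSING WITH PARTIALLY KNOWN SUPPORT

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the recovery of a signal in $\mathbb R^n$ that is supported on $k$ known indices and at most $u$ unknown ones, when one measurement matrix must serve every known set. The usual restricted isometry conditions require order $k\ln(n/k)$ measurements. We remove this logarithm by letting the decoder enlarge the known set. With high probability, a Gaussian matrix with
$$m=k+O\big(\sqrt{ku\ln(en/k)}+u\ln(en/u)\big)$$
rows then allows exact noiseless recovery by iterative hard thresholding or modified basis pursuit. Under noise, recovery is stable outside the enlarged set. The enlargement takes polynomial time if the last term is replaced by $u^2\ln(en/u)$. For Gaussian matrices with large $k$, $n\ge k^3$ and $u\ln n\le k$, modified basis pursuit needs the square-root term however the set is enlarged. Finally, over all matrices with bounded columns and all decoders, stable recovery of the whole signal modulo $d\le(k+u)/2$ directions requires and is achievable with order $k+u\ln(en/u)+k\ln(en/k)/(d+1)$ measurements.

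*Keywords*: iterative hard thresholding; partially known support; restricted isometry property; uniform recovery

*MSC 2020*: 94A12, 60B20, 90C25

## 1. Introduction

Compressed sensing reconstructs a sparse vector $x\in\mathbb R^n$ from $m<n$ measurements $y=Ax+e$. Often much of the support is available beforehand, for example from the previous frame of an image sequence. For a known set $T_0$ of $k$ indices, the admissible signals form the set
$$\Sigma(T_0,u)=\{x\in\mathbb R^n:\ |\mathrm{supp}(x)\setminus T_0|\le u\}.$$
Vaswani and Lu [19] proposed to recover them by the modified basis pursuit
$$\min_z\|z_{T^c}\|_1\quad\text{s.t.}\quad Az=y,\tag{1.1}$$
with $T=T_0$, and Jacques [11] treated noisy data. Carrillo et al. [5] adapted iterative hard thresholding (IHT) [3] to a partially known support (IHT-PKS). Ma, Zhang, Yang and Jiang [15] proved that IHT-PKS is stable if $\delta_{k+3u}<(\sqrt5-1)/4$.

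The purpose of such bounds is to show that a known support saves measurements. However, a restricted isometry constant of order $k$ that is bounded away from one forces $m\ge ck\ln(n/k)$, see [9]. For $u\le k$ this is the order needed with no side information. Better values of the constant cannot change it.

If $T_0$ is fixed before $A$ is drawn, then $O(k+u\ln(en/u))$ Gaussian measurements suffice [2], [16]. These results do not cover a known set that depends on $A$. We ask whether the smaller count can hold for all known sets at once.

In this paper we show that it can. The decoder adds to $T_0$ a few indices chosen from $A$ and $T_0$ alone. They need not belong to the support of $x$. Write $L_q=q\ln(en/q)$. Our results are as follows.

1. For a Gaussian matrix with $m=k+O(\sqrt{uL_k}+L_u)$, every $T_0$ has an enlargement whose elimination leaves a matrix with $\delta_{3u}\le1/4$. Recovery is then exact without noise, and stable outside the enlarged set. This count is always $O(k+L_u)$, and it is $(1+o(1))k$ when $u\ln n=o(k)$. With $uL_u$ in place of $L_u$, the enlargement is computed and certified in polynomial time.
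2. For Gaussian matrices with large $k$, $n\ge k^3$ and $u\ln n\le k$, no enlargement lets (1.1) succeed with an excess $m-k$ of smaller order than $\sqrt{uL_k}$. For $u\ge2$, arbitrary weights gain at most a factor of order $\sqrt{\ln k}$.
3. Stability in all directions costs order $L_k$ measurements for every matrix with bounded columns. Giving up $O(\ln(en/k))$ directions reduces the count to $O(k+L_u)$. We determine the whole trade-off up to constants.

Section 2 reviews related work. Section 3 presents the algorithms and theorems, and Section 4 gives two applications. Section 5 concludes. The proofs of the lemmas and theorems are in the Appendix.

## 2. Related work

Table 1 lists the notation. Throughout, $k,u\ge1$. A *Gaussian matrix* has independent $N(0,1/m)$ entries, and for such a measurement matrix we assume $k<m\le n$. Almost surely any $m$ of its columns are independent. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

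| Notation | Definition |
|---|---|
| $r$ | The excess $m-k$ |
| $L_q$ | $q\ln(en/q)$, which increases on $(0,n]$ |
| $A_T$; $x_T$ | The columns of $A$, or the entries of $x$, indexed by $T$ |
| $P_T$ | The orthogonal projector onto $(\mathrm{range}\,A_T)^\perp$ |
| $H_u$ | The operator that keeps $u$ entries of largest magnitude |

Table 1. Notation.

**2.1. Restricted isometries and known supports.** The constant $\delta_t(B)$ is the maximum of $\|B_S^\top B_S-I\|_{2\to2}$ over $|S|\le t$. If $\delta_{2u}(B)<\sqrt2-1$, basis pursuit with $B$ recovers every $u$-sparse vector [4].

**Definition 2.1.** For $|T|<m$, the *reduced matrix* and its Gram matrix are
$$R(T)=\sqrt{\frac m{m-|T|}}\;P_TA_{T^c},\qquad G(T)=R(T)^\top R(T).$$

Bandeira, Scheinberg and Vicente [2] studied the restricted isometry property (RIP) of this projected matrix for a fixed $T$. Weighted $l_1$ minimization, with one weight on $T_0$ and another off it, is analyzed in [10], [16]. Without noise, Reed–Solomon decoding of errors and erasures needs only $k+2u$ Vandermonde measurements. That algebraic method does not apply to Gaussian matrices and does not give the noise bounds sought here.

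**2.2. Closure and peeling.** Restoring a property by absorbing the sets that violate it is a familiar device, as in the closure operation for expanders [1]. The closest use in regression is due to Kelner, Koehler, Meka and Rohatgi. For a covariance with few outlying eigenvalues, they leave a peeled set of coordinates unpenalized [13] or rescale the coordinates [14]. They also construct designs in which erased measurements spoil only a few coordinates [12]. In our setting the covariance is the identity, and the defects are created by the choice of $T_0$.

Our polynomial-time rule uses Tropp's cumulative coherence [18]. The packing argument in Lemma 3.3 is standard, see [6], [9].

## 3. Tight measurement bounds by support closure

**3.1. Iterative hard thresholding with a closed support.** Put $t=3u$. We use two rules for enlarging a set $T$.

*Rule E (exhaustive).* If some $S\subset T^c$ with $|S|\le t$ has $\|G(T)_{S,S}-I\|_{2\to2}>1/4$, add $S$ to $T$.

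*Rule P (pivoting).* If some $i\notin T$ has
$$|G(T)_{ii}-1|+\max_{S\subset T^c\setminus\{i\},\ |S|<t}\ \sum_{h\in S}|G(T)_{ih}|>\frac14,$$
add $i$ to $T$.

**Algorithm 1.** Support closure

**Input:** $A$, $T_0$, $u$, and one of the two rules.

1: Set $T=T_0$.

2: Apply the rule, with any choices, until it no longer applies. Abort if $|T|>k+r/2$.

**Output:** The set $T$.

Every output satisfies $\delta_{3u}(R(T))\le1/4$. For Rule P this follows from Gershgorin's theorem. Each step of Rule P is a rank-one Schur complement update followed by a selection in every row. Algorithm 1 with Rule P therefore takes $O(mn^2)$ arithmetic operations. With Rule E it takes $n^{O(u)}$.

**Algorithm 2.** IHT with a closed support

**Input:** $A$, $y$, $u$, and the output $T$ of Algorithm 1.

1: Set $R=R(T)$, $\tilde y=\sqrt{m/(m-|T|)}\,P_Ty$ and $z^{(0)}=0$.

2: Iterate $z^{(j+1)}=H_u\big(z^{(j)}+R^\top(\tilde y-Rz^{(j)})\big)$.

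**Output:** $x^{(j)}$, where $x^{(j)}_{T^c}=z^{(j)}$ and $x^{(j)}_T=A_T^\dagger(y-A_{T^c}z^{(j)})$.

This is the variant of IHT-PKS in which the retained block is solved by least squares.

**3.2. Measurement bounds.** We need three lemmas. The first says that the span of some $k$ Gaussian columns passes very close to any prescribed subspace of small dimension.

**Lemma 3.1.** *Let $k\ge C$, $1\le r,d\le k/8$, $m=k+r$, $N\ge k^3/2$ and $0<\eta\le1/k$. Suppose that*
$$rd\ln(\sqrt d/\eta)\le\frac k{100}\ln N.\tag{3.1}$$
*Let $A$ be an $m\times N$ Gaussian matrix and let $U\in\mathbb R^{m\times d}$ be fixed, with orthonormal columns. With probability at least $1-Ck^{-1/2}$, some $k$-set $T$ satisfies $\|P_TU\|_F\le\eta$.*

**Lemma 3.2.** *Let $1\le D\le q\le m/2$. The probability that an $m\times q$ Gaussian matrix has at least $D$ singular values below $1/200$ is at most $e^{-Dm}$.*

**Lemma 3.3.** *Let $B\in\mathbb R^{M\times N}$ have columns of norm at most $3$, and let $1\le q<N$. If $\|Bz\|_2\ge\varepsilon\|z\|_2$ for all $2q$-sparse $z$, then $M\ln(1+6/\varepsilon)\ge\frac q2\ln\frac N{4q}$.*

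The main result is the following.

**Theorem 3.1.** *Let $A$ be Gaussian with $m=k+r$ rows. Assume that*
$$r\ge C\big(\sqrt{uL_k}+L_u\big)\ \text{ for Rule E},\qquad r\ge C\big(\sqrt{uL_k}+uL_u\big)\ \text{ for Rule P}.\tag{3.2}$$
*With probability at least $1-e^{-cr}$ for Rule E, and $1-e^{-cr/u}$ for Rule P, the following hold simultaneously for all $k$-sets $T_0$.*

(a) *Algorithm 1 returns a set $T\supset T_0$ with*
$$\delta_{3u}(R(T))\le\frac14,\qquad|T\setminus T_0|\le\frac{C_0uL_k}r\le\frac r2,$$
*where $C_0$ is an absolute constant.*

(b) *For all $x\in\Sigma(T_0,u)$ and all $e$, Algorithm 2 applied to $y=Ax+e$ gives*
$$\|(x^{(j)}-x)_{T^c}\|_2\le2^{-j}\|x_{T^c}\|_2+7\sqrt{m/r}\,\|e\|_2.\tag{3.3}$$

(c) *If $e=0$, then $x^{(j)}\to x$, and $x$ is the unique solution of (1.1) with this $T$.*

Remark 3.1. We always have
$$\sqrt{uL_k}\le k+L_u.\tag{3.4}$$
Indeed, $uL_k\le kL_u$ if $u\le k$, and $uL_k\le L_u^2$ otherwise. So $O(k+L_u)$ measurements suffice with Rule E, and $O(k+uL_u)$ suffice with Rule P.

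The square root in (3.2) is not an artifact of the proof. We say that a minimization program *fails* if some $x\in\Sigma(T_0,u)$ is not its unique solution for $y=Ax$.

**Theorem 3.2.** *Let $k\ge C$, $n\ge k^3$ and $u\ln n\le k$. Let $A$ be Gaussian with $m=k+r$ rows. Each of the following holds with probability at least $1-Ck^{-1/2}$.*

(a) *If $r\le c\sqrt{uL_k}$, there is a $k$-set $T_0$ such that (1.1) fails for every $T\supset T_0$.*

(b) *If $u\ge2$ and $r\le c\sqrt{uL_k/\ln k}$, there is a $k$-set $T_0$ such that minimizing $\sum_iw_i|z_i|$ subject to $Az=y$ fails for every $w\in[0,\infty)^n$.*

(c) *If $r\le ck$, there is a $k$-set $T_0$ such that (1.1) fails for $T=T_0$.*

Remark 3.2. In this range $L_u=O(\sqrt{uL_k})$. Hence the optimal excess for (1.1) with an enlarged set has order exactly $\sqrt{ku\ln n}$, while the excess without enlargement is at least $ck$. If $u^3\ln n\le k$, Rule P attains the optimal order in polynomial time.

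Inequality (3.3) says nothing about the entries in $T$. We now determine how much can be said about the whole signal.

**Definition 3.1.** A matrix $A$ with columns of norm at most $2$ is *$(k,u,d)$-stable with constant $K\ge1$* if for each $k$-set $T_0$ there are a subspace $W\subset\mathbb R^n$ with $\dim W\le d$ and a map $\mathcal R\colon\mathbb R^m\to\mathbb R^n$ such that
$$\mathrm{dist}\big(\mathcal R(Ax+e)-x,\ W\big)\le K\|e\|_2\quad\text{for all }x\in\Sigma(T_0,u),\ e\in\mathbb R^m.$$

**Theorem 3.3.** *Put $m_*=k+L_u+L_k/(d+1)$, where $d\ge0$ is an integer.*

(a) *If $m\ge Cm_*$, a Gaussian matrix is $(k,u,d)$-stable with an absolute constant $K$, with probability at least $1-3e^{-cm}$. One may take for $\mathcal R(y)$ an accumulation point of Algorithm 2 after Rule E. If also $m\ge CuL_u$, Rule P may be used, with probability at least $1-3e^{-cm/u}$.*

(b) *Let $k+u\le n$ and $d\le(k+u)/2$. Every $(k,u,d)$-stable matrix with constant $K$ has at least $c_Km_*$ rows, where $c_K>0$ depends only on $K$.*

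Remark 3.3. For $d=0$ we get order $L_k+L_u$, which is the count without side information. For $d=\lceil\ln(en/k)\rceil$ we get $O(k+L_u)$, which is the count for one fixed $T_0$. The cost of uniformity is thus confined to logarithmically many directions.

Finally, a decoder that searches over all supports does not need the square root.

**Theorem 3.4.** *Let $A$ be Gaussian with $r\ge CL_u$. With probability at least $1-e^{-cr}$, every $k$-set $T_0$ has a superset $T$ with $|T\setminus T_0|\le C_0uL_k/r$ and the following property. For all $x\in\Sigma(T_0,u)$ and $y=Ax+e$, every minimizer $\hat x$ of $\|y-Az\|_2$ over $z\in\Sigma(T_0,u)$ satisfies*
$$\|(\hat x-x)_{T^c}\|_2\le4\sqrt{m/r}\,\|e\|_2.$$

## 4. Application on recursive reconstruction

The original motivation in [19] was a sequence of signals whose support changes slowly.

**Corollary 4.1.** *Let $A$ be Gaussian with $m\ge k+C(\sqrt{uL_k}+uL_u)$. With probability at least $1-e^{-cr/u}$ the following holds for every sequence $x_0,x_1,\dots$ of $k$-sparse vectors that gains at most $u$ new support indices per step. Given $\mathrm{supp}(x_0)$ and the noiseless data $Ax_j$, each $x_j$ is recovered exactly by $O(mn^2)$ arithmetic operations and one linear program.*

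P r o o f. Pad the previous support to a $k$-set $T_0$, apply Rule P and solve (1.1). The claim follows from Theorem 3.1 by induction. □

The sequence may be infinite and may depend on $A$. If $u^2\ln n=o(k)$, the count is $(1+o(1))k$.

Under noise, a few measurements tailored to $T_0$ restore full stability.

**Corollary 4.2.** *Let $A$ be Gaussian with $m\ge C(k+L_u)$. With probability at least $1-3e^{-cm}$, every $k$-set $T_0$ has a matrix $U$ with at most $\lceil\ln(en/k)\rceil$ orthonormal columns such that every $x\in\Sigma(T_0,u)$ is recovered from $y=Ax+e$ and $y'=U^\top x+e'$ with error at most $K\|e\|_2+\|e'\|_2$.*

P r o o f. Apply Theorem 3.3(a) with $d=\lceil\ln(en/k)\rceil$. Let $U$ be an orthonormal basis of $W$, and output $(I-UU^\top)\mathcal R(y)+Uy'$. □

## 5. Conclusion and future work

One Gaussian matrix with $O(k+u\ln(en/u))$ rows serves every known support, provided that the decoder first closes it. Recovery is exact without noise, and it is stable in all but $O(\ln(en/k))$ directions. In the ranges stated in Theorems 3.2 and 3.3, the excess $m-k$ and the stability trade-off are optimal up to constants. We have not optimized the constants or run numerical experiments.

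We have not obtained a polynomial-time closure under the weaker condition in (3.2). Rule P certifies the RIP, and there is evidence that certification is hard when the number of rows is much smaller than $u^2$ [20]. It is also open whether similar results hold for partial Fourier matrices.

## 6. Appendix

We use the following standard facts, see [9], [17].

- For $1\le q\le n$, the set $[n]$ has at most $e^{L_q}$ subsets of size at most $q$.
- The singular values of a $\rho\times q$ matrix with independent $N(0,1)$ entries, $q\le\rho$, lie within $\sqrt q+a$ of $\sqrt\rho$ with probability at least $1-2e^{-a^2/2}$.
- For $0<a\le1$, we have $\mathbb P(|\chi^2_\nu/\nu-1|>a)\le2e^{-\nu a^2/8}$ and $\mathbb P(\chi^2_\nu\le a\nu)\le(ea)^{\nu/2}$.

P r o o f of Theorem 3.1. (a) We show that each step of Algorithm 1 is a rare event, even given all earlier steps. A long run is then so unlikely that a union bound over $T_0$ is affordable.

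Fix a deterministic chain $T_0\subset T_1\subset\dots\subset T_J$ with $|T_{J-1}|\le k+r/2$. Let $E_j$ be the event that the rule permits the step from $T_{j-1}$ to $T_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by $A_{T_j}$ and $(I-P_{T_j})A$. These $\sigma$-fields increase with $j$.

The event $E_j$ belongs to $\mathcal F_j$. For Rule E it depends only on $A_{T_j}$. For Rule P with pivot $i$, it depends only on the numbers $\langle P_{T_{j-1}}a_i,a_h\rangle$, where $a_h$ is the $h$th column of $A$. These numbers are $\mathcal F_j$-measurable because $P_{T_{j-1}}a_i$ lies in the range of $A_{T_j}$.

Put $\rho=m-|T_{j-1}|\ge r/2$. Orthogonal components of an isotropic Gaussian vector are independent. Hence, given $\mathcal F_{j-1}$, the matrix $R(T_{j-1})$ has independent $N(0,1/\rho)$ entries when written in an orthonormal basis of the range of $P_{T_{j-1}}$.

For Rule E, (3.2) gives $t\le\rho/400$. The event $E_j$ requires a singular value outside $[0.9,1.1]$, so
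$$\mathbb P(E_j\mid\mathcal F_{j-1})\le p:=2e^{-r/1600}.\tag{6.1}$$
There are at most $N:=e^{L_t}$ choices for a step, and a step adds at most $b:=t$ indices.

For Rule P, the conditional law of the pivot row is
$$G_{ii}=\chi^2_\rho/\rho,\qquad G_{ih}=\sqrt{G_{ii}/\rho}\;g_h,$$
with independent standard normal $g_h$. If $E_j$ holds, then either $|G_{ii}-1|>1/8$, or a signed sum of at most $t$ of the $g_h$ exceeds $\sqrt\rho/9$. Therefore
$$\mathbb P(E_j\mid\mathcal F_{j-1})\le p:=2e^{-r/1024}+2^te^{L_t}e^{-r/(324t)}.$$
Here $N:=n$ and $b:=1$.

Since $\max\{t,\ln n\}\le L_t\le3L_u$, condition (3.2) gives in both cases
$$Np\le e^{-\gamma},\qquad\gamma=\frac{rb}{3200\,t}.$$
Take $J=\lceil2L_k/\gamma\rceil$ and $C_0=19200$. Then
$$b(J-1)\le\frac{C_0uL_k}r\le\frac r2,$$
where the last inequality follows from (3.2). So every chain of $J$ steps satisfies the size restriction imposed above. The probability that the rule permits some chain of $J$ steps, starting from any $k$-set, is at most
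$$e^{L_k}(Np)^J\le e^{L_k-\gamma J}\le e^{-\gamma/2}.\tag{6.2}$$
Outside this event every run stops after at most $J-1$ steps. This proves (a).

(b) The vector $z=x_{T^c}$ is $u$-sparse, and $\tilde y=Rz+\tilde e$ with $\|\tilde e\|_2\le\sqrt{2m/r}\,\|e\|_2$. We follow the usual argument [3], [15]. Let $a$ be the argument of $H_u$ at step $j$, and let $\Omega=\mathrm{supp}(z)\cup\mathrm{supp}(z^{(j+1)})$. Then
$$a-z=(I-R^\top R)(z^{(j)}-z)+R^\top\tilde e.$$
Since $z^{(j+1)}$ is a best $u$-sparse approximation of $a_\Omega$ and $\delta_{3u}(R)\le1/4$,
$$\|z^{(j+1)}-z\|_2\le2\|(a-z)_\Omega\|_2\le\tfrac12\|z^{(j)}-z\|_2+\sqrt5\,\|\tilde e\|_2.$$
Summing the geometric series gives (3.3), as $2\sqrt{10}<7$.

(c) Convergence follows from (3.3) and the injectivity of $A_T$. If $Ax'=Ax$, then $Rx'_{T^c}=Rx_{T^c}$. By [4], either $\|x'_{T^c}\|_1>\|x_{T^c}\|_1$ or $x'_{T^c}=x_{T^c}$. In the second case $x'=x$, again because $A_T$ is injective. □

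P r o o f of Lemma 3.1. We use two classical distributions, see [7], [17]. First, for $M\ge r+d+1$, an $r\times d$ corner $Z$ of a Haar orthogonal $M\times M$ matrix has density
$$\kappa_M\det(I-Z^\top Z)^{(M-r-d-1)/2}\quad\text{on }\|Z\|_{2\to2}<1,\qquad\kappa_M=\pi^{-rd/2}\prod_{j=0}^{d-1}\frac{\Gamma(\frac{M-j}2)}{\Gamma(\frac{M-r-j}2)}.$$
This density is at most $\kappa_M$, and $\kappa_M$ increases with $M$. Second, for a set $I$ of $i$ columns, $1\le i\le m-d$, the determinant $\Lambda_I=\det(U^\top P_IU)$ is distributed as a product of independent $\mathrm{Beta}(\frac{m-i-j}2,\frac i2)$ variables, $0\le j<d$.

Let $E_T$ be the event $\|P_TU\|_F\le\eta$, and let $p$ be its probability. Let $v(a)$ be the volume of the Frobenius ball of radius $a$ in $\mathbb R^{r\times d}$. We have $\det(I-Z^\top Z)\ge1-\|Z\|_F^2$. Also $\kappa_mv(\sqrt d)\ge1$, because the density is supported in that ball. Hence
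$$p\ge(1-\eta^2)^{m/2}\kappa_mv(\eta)\ge\tfrac12(\eta/\sqrt d)^{rd}\ge\tfrac12N^{-k/100}.\tag{6.3}$$

Let two $k$-sets $T,T'$ meet in a set $I$ of size $i\le k/2$. Given $A_I$, the ranges of $P_T$ and $P_{T'}$ are independent uniform $r$-dimensional subspaces of the range of $P_I$. By a linear change of variables in the density above, each of $E_T$ and $E_{T'}$ has conditional probability at most $\kappa_{m-i}\Lambda_I^{-r/2}v(\eta)$. Thus
$$\mathbb P(E_T\cap E_{T'})\le p^2(1-\eta^2)^{-m}\,\mathbb E\Lambda_I^{-r}.$$
A $\mathrm{Beta}(\alpha,\beta)$ variable $X$ with $\alpha>r$ satisfies
$$\mathbb EX^{-r}=\prod_{l=1}^r\frac{\alpha+\beta-l}{\alpha-l}\le e^{r\beta/(\alpha-r)}.$$
Here $\beta=i/2$ and $\alpha-r\ge k/8$. So $\mathbb E\Lambda_I^{-r}\le e^{4rdi/k}\le N^{i/25}$ by (3.1). For $i>k/2$ we use only $\mathbb P(E_T\cap E_{T'})\le p$.

Two independent uniform $k$-sets share at least $i$ elements with probability at most $\binom ki(k/N)^i$. The number $Y$ of sets $T$ for which $E_T$ holds therefore satisfies
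$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le(1-\eta^2)^{-m}\sum_{i\ge0}\big(k^2N^{-24/25}\big)^i+\frac{2^k(k/N)^{k/2}}p\le1+Ck^{-1/2}.$$
The last step uses $N\ge k^3/2$, $\eta\le1/k$ and (6.3). Chebyshev's inequality completes the proof. □

P r o o f of Theorem 3.2. The assumptions give $L_k\le k\ln n$ and $\sqrt{uL_k}\le k$. So $r\le ck$ in all three parts. We reserve at most $5m$ columns and apply Lemma 3.1 to the remaining $N\ge n/2$ columns, conditionally on the reserved ones. All the exceptional events below have total probability $O(k^{-1/2})$.

(a) Reserve $J=\{1,\dots,r+1\}$ and a disjoint set $J'$ of $4m$ indices. The least singular value of $A_{J'}$ is at least $1/2$. Hence every $f\in\mathbb R^m$ equals $Az'$ for some $z'$ supported on $J'$ with $\|z'\|_1\le4\sqrt m\,\|f\|_2$.

Let $v_j=3^{-(j-1)/u}$ on $J$, and $v_j=0$ elsewhere. Then $\|Av\|_2\le2\sqrt m$. Apply Lemma 3.1 with $d=1$, $U=Av/\|Av\|_2$ and $\eta=3^{-r/u}/(16m)$. Condition (3.1) holds for small $c$, because
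$$r\ln(1/\eta)\le c^2L_k\ln3+ck\ln(32k).$$
We obtain $T_0$ with $\|P_{T_0}Av\|_2\le2\sqrt m\,\eta$. Consequently there is a vector $h=v-z-z'\in\ker A$, where $z$ is supported on $T_0$, $z'$ is supported on $J'$, and $\|z'\|_1\le\frac123^{-r/u}$.

Let $T\supset T_0$. If $|T|>m$, then $A_T$ has a nonzero kernel and (1.1) fails at $x=0$. Otherwise $|T\setminus T_0|\le r$, so $J\setminus T$ is not empty. Let $\Delta$ consist of its first $u$ elements, or of all of them if there are fewer.

Moving $u$ places along $J\setminus T$ divides $v_j$ by at least $3$. So the rest of $J\setminus T$ carries $l_1$ mass at most $(\frac13+\frac19+\cdots)\|v_\Delta\|_1=\frac12\|v_\Delta\|_1$. Also $\|z'\|_1\le\frac12\|v_\Delta\|_1$. Hence
$$\|h_{(T\cup\Delta)^c}\|_1\le\|h_\Delta\|_1.$$
Let $x$ equal $h$ on $\Delta$ and vanish elsewhere. Then $x\in\Sigma(T_0,u)$, and $x-h\ne x$ is feasible for (1.1) with no larger objective.

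(b) Put $g=\lceil r/(u-1)\rceil$ and $d=2g\le2+4r/u$. Reserve disjoint $u$-sets $J_1,\dots,J_d$ and divide them into two halves of $g$ sets each. Each half has $gu\le2r+u\le m$ indices. Since $g(u-1)\ge r$, there are matrices $V_1,V_2\in\mathbb R^{n\times r}$ with orthonormal columns that are supported on the respective halves and orthogonal to all the indicators $\mathbf 1_{J_l}$.

Let $U$ be an orthonormal basis of the span of the vectors $A\mathbf 1_{J_l}$. Each of these vectors has norm at most $2\sqrt m$. Apply Lemma 3.1 with $\eta=\frac12m^{-5/2}$. Condition (3.1) holds because its left side is at most
$$Cr(1+r/u)\ln k\le C(ck\ln k+c^2L_k).$$
We obtain $T_0$ with $\|P_{T_0}A\mathbf 1_{J_l}\|_2\le m^{-2}$ for all $l$.

Choose $T_0$ as a function of $U$ and the unreserved columns. Then $P_{T_0}$ is independent of $AV_1$ and $AV_2$. So each $P_{T_0}AV_a$, written in an orthonormal basis, is an $r\times r$ matrix with independent $N(0,1/m)$ entries. Edelman [8] showed that an $r\times r$ standard normal matrix has least singular value below $\varepsilon/\sqrt r$ with probability at most $\varepsilon$. Hence both of our matrices have least singular value at least $m^{-3/2}$.

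Now let $w$ be any weight vector. Let $\bar w$ be its largest entry on $\bigcup_lJ_l$, and suppose it is attained in $J_l$. Using the matrix $V_a$ of the other half, we find $z'$ supported on that half with
$$P_{T_0}Az'=P_{T_0}A\mathbf 1_{J_l},\qquad\|z'\|_1\le\sqrt m\cdot m^{3/2}\cdot m^{-2}=1.$$
Thus $Az'=Ax$ for some $x=\mathbf 1_{J_l}-z$ with $z$ supported on $T_0$. We have $x\in\Sigma(T_0,u)$, $z'\ne x$ and
$$\sum_iw_i|z'_i|\le\bar w\le\sum_iw_i|x_i|.$$

(c) Repeat the construction in (a) with $J=\{1\}$, $v_1=1$ and $\eta=1/(16m)$. Now (3.1) needs only $r\le ck$. The resulting kernel vector has $h_1=1$ and $l_1$ mass at most $1/2$ outside $T_0\cup\{1\}$. So (1.1) with $T=T_0$ fails at $x=v$. □

P r o o f of Lemma 3.2. Call the matrix $B$, and put $M=(B^\top B)^{-1}$ and $\tau=1/200$. Let $U\in\mathbb R^{q\times D}$ be an independent uniformly distributed matrix with orthonormal columns. By the Schur complement formula, $(U^\top MU)^{-1}$ is the Gram matrix of $BU$ after the image under $B$ of $(\mathrm{range}\,U)^\perp$ is projected out. Hence
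$$X:=m\,\mathrm{tr}\,(U^\top MU)^{-1}\sim\chi^2_\nu,\qquad\nu=D(m-q+D)\ge Dm/2.$$

On the event in question, $M\succeq\tau^{-2}VV^\top$ for some $V\in\mathbb R^{q\times D}$ with orthonormal columns. If $\|U-V\|_{2\to2}\le1/2$, then $U^\top MU\succeq(2\tau)^{-2}I$, and so $X\le4\tau^2Dm\le8\tau^2\nu$.

By comparison of volumes, $5^{qD}$ operator norm balls of radius $1/2$, centered at matrices with orthonormal columns, cover all such matrices. By invariance these balls have equal measure, which is therefore at least $5^{-qD}$. The event thus has probability at most
$$5^{qD}(8e\tau^2)^{\nu/2}\le(200e\tau^2)^{Dm/4}\le e^{-Dm}.\qquad\square$$

P r o o f of Lemma 3.3. By [9, Lemma 10.12], $[N]$ has at least $(N/4q)^{q/2}$ subsets of size $q$ whose pairwise intersections have fewer than $q/2$ elements. Averaging over signs shows that each subset supports a $\pm1$ vector $z$ with $\|Bz\|_2\le3\sqrt q$. The images of these vectors are $\varepsilon\sqrt q$-separated. By comparison of volumes there are at most $(1+6/\varepsilon)^M$ of them. □

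P r o o f of Theorem 3.3. (a) We have $r\ge m/2$, and (3.4) shows that Theorem 3.1 applies. Put $\ell=C_0uL_k/r$. By (3.4) we also have $k+\ell\le m/2$.

If $\ell\ge u$, then $L_\ell\le\ell\ln(en/u)\le L_k$. Otherwise $L_\ell\le L_u$. So at most $e^{2L_k+L_u}$ sets consist of a $k$-set and at most $\ell$ further indices. By Lemma 3.2, each of the corresponding submatrices has at most $d$ singular values below $1/200$, except with probability
$$e^{2L_k+L_u-(d+1)m}\le e^{-m/2}.$$
A union bound as in (6.1) gives $\delta_t(A)\le1/4$, except with probability $e^{-cm}$. In particular the columns have norm at most $2$.

Let $T$ be the output of Algorithm 1. Let $W$ be spanned by the right singular vectors of $A_T$ with singular values below $1/200$, extended by zero. Put $h=\mathcal R(y)-x$. By (3.3), $\|h_{T^c}\|_2\le10\|e\|_2$, and this vector is $2u$-sparse. Since
$$A_Th_T=(I-P_T)(e-A_{T^c}h_{T^c}),$$
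we get $\|A_Th_T\|_2\le21\|e\|_2$. Hence $\mathrm{dist}(h,W)\le(10+200\cdot21)\|e\|_2$.

(b) Any $z\in\Sigma(T_0,2u)$ is a difference $x-x'$ of two elements of $\Sigma(T_0,u)$. Applying stability to both sides of $Ax=Ax'+Az$ gives
$$\mathrm{dist}(z,W)\le K\|Az\|_2.\tag{6.4}$$
We bound the three terms of $m_*$ in turn.

Put $s=k+u$. By (6.4), the kernel of $A$ on any $s$ coordinates containing $T_0$ lies in $W$. So $m\ge s-d\ge s/2\ge d$. If $n\le64s$, then $m_*=O(s)$ and we are done. Assume from now on that $n>64s$.

Append an orthonormal basis of $W$ to the rows of $A$. The new matrix $B$ has at most $2m$ rows and columns of norm at most $3$. By (6.4), $\|Bz\|_2\ge\|z\|_2/K$ for all $2u$-sparse $z$. Lemma 3.3 gives $m\ge c_KL_u$.

Finally put $D=2d+1$ and $q=\lfloor k/(2D)\rfloor$. If $q=0$, then $L_k/(d+1)\le4\ln(en)\le4L_u$ and we are done. Let $q\ge1$, and suppose that
$$m\ln(1+12K)<\frac q2\ln\frac n{8q}.\tag{6.5}$$
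By Lemma 3.3, any set of at least $n/2$ indices supports a $2q$-sparse unit vector $z$ with $\|Az\|_2<1/(2K)$. Choose such vectors $z_1,\dots,z_D$ successively, with disjoint supports. They all fit in one $k$-set $T_0$.

By (6.4), each $z_l$ has a projection of squared norm greater than $3/4$ on the corresponding $W$. The $z_l$ are orthonormal, so these squared norms sum to at most $d$. This contradicts $3D/4>d$. Hence (6.5) is false. Since $k/(4D)\le q\le k/2$, it follows that $m\ge c_KL_k/(d+1)$. □

P r o o f of Theorem 3.4. Start with $T=T_0$. Add a set $S\subset T^c$ to $T$ whenever there is $S'\subset T\setminus T_0$ such that $|S|,|S'|\le t$ and
$$\|G(T_0\cup S')_{S,S}-I\|_{2\to2}>1/4.$$
Along any fixed sequence of pairs $(S,S')$, the columns $A_S$ are independent of all columns used earlier. Moreover $m-|T_0\cup S'|\ge r/2$, however large $T$ becomes. So (6.1) holds given the earlier columns. There are at most $e^{2L_t}$ choices for each pair. The computation (6.2), with $b=t$, shows that the process stops with $|T\setminus T_0|\le C_0uL_k/r$.

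Let $h=\hat x-x$. Then $h\in\Sigma(T_0,2u)$ and $\|Ah\|_2\le2\|e\|_2$. Take $S=\mathrm{supp}(h)\setminus T$ and $S'=\mathrm{supp}(h)\cap(T\setminus T_0)$. Since the process has stopped,
$$\frac34\|h_S\|_2^2\le\frac{2m}r\|P_{T_0\cup S'}Ah\|_2^2\le\frac{8m}r\|e\|_2^2.\qquad\square$$
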